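\documentclass[10pt, conference]{IEEEtran}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hb}{\hat{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Outlearning your Adversary:\\ How Much Data It Takes to Defeat Inference Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to design a mapping that hides a user's private data while distorting her public data as little as possible. Known guarantees that compete with the optimal mapping need a sample as large as the alphabet, which is exponential in the number of features. They are stated against an adversary who knows the true prior. We consider an adversary who must learn the prior from $m$ records, but who has unlimited computation and sees the whole mapping.
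First, we show that from $n$ records over $k$ symbols one can attain the distortion of the best perfectly private mapping, up to a vanishing term, with leakage $O(\frac{m}{m+n}\log(1+\frac kn)+\frac{\ell}{n})$ to every attack of description length $\ell$. The prior is arbitrary, and the result extends to the whole privacy-distortion curve.
Second, we prove matching lower bounds. With $N$ binary features under Hamming distortion, the designer needs order $mN$ records, and this many suffice.
Third, we give an explicit algorithm that uses attacks as black boxes and has nearly the same dependence on $m$ and $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

People share ratings, purchases and browsing histories in exchange for services, and these data reveal traits they never meant to share. Calmon and Fawaz \cite{CF} proposed to pass such data through a randomized mapping, chosen by a convex program that trades distortion against information leakage. The input of the program is the joint distribution of the private and public data, called the \emph{prior}.

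Salamatian et al.\ \cite{source} applied this framework to real data and met two obstacles: the prior has to be estimated, and the alphabet is huge. Their survey has 1,218 users and $2^{50}$ possible binary profiles. They bounded the effect of a wrong prior in terms of its $\mathcal L_1$ error, and they shrank the alphabet by quantization. The first remedy, like its later refinements \cite{Diaz,Grosse}, needs about as many samples as there are symbols. The second can cost nearly all the utility in high dimension. This leaves open whether the optimal tradeoff can be reached from a sample that is much smaller than the alphabet.

The answer depends on what the adversary knows, and two adversaries appear in \cite{source}. Its mismatch bound concerns one who knows the true prior. Its discussion of related work assumes one who knows only the designer's estimate. A real adversary lies between the two: he studies the published mapping and collects $m$ records of his own. We show that if the designer has $n$ records and a record takes $k$ values, then the worst-case leakage caused by not knowing the prior has order
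\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac{m}{m+n}\log\Big(1+\frac kn\Big)\Big\}.
\end{equation}
The designer therefore needs $\log k$ times more data than the adversary, even though she cannot come close to learning the prior.

Our first contribution is the upper bound. We construct one estimator of the prior which, fed to the convex program, works simultaneously against all attacks in any countable list, for example all computer programs. An attack of description length $\ell$ gains an additional $O(\ell/n)$ at perfect privacy, which accounts for knowledge written into its code. The distortion is within $O(n^{-1/2})$ of the known-prior optimum, whatever the size of the public alphabet.

Our second contribution is the converse. We give explicit attacks that achieve the order \eqref{eq:rate} for all $m$ and $n$. With $N$ binary features, an adversary holding a single record can defeat a designer holding $cN$ records, for a constant $c>0$. Our mappings read the user's private data as well as her public data, and we prove that this is necessary too.

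Our third contribution is an algorithm. It alternates between solving a convex program and running the attacks, and it stops after $O(\log k)$ rounds at fixed accuracy.

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:large} treats high-dimensional data and gives the algorithm. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Notations}

Alphabets are finite and logarithms are natural. We write $H$, $I$, $\KL$ and $\TV$ for entropy, mutual information, relative entropy and total variation distance. We use their standard properties \cite{Cover}, including Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the variational inequality
\begin{equation}\label{eq:dv}
\E_P[g]\le \KL(P\|Q)+\log \E_Q[e^{g}].
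\end{equation}

A \emph{record} is a pair $Z=(A,B)$ of private data $A\in\cA$ and public data $B\in\cB$, where $|\cA|\ge2$. We set $k=|\cA||\cB|$. All records are drawn independently from an unknown prior $p$. A \emph{mapping} $W$ is a conditional distribution of the release $\hB\in\hat\cB$ given $(A,B)$. The user applies it herself. We call $W$ \emph{blind} if it depends on $B$ only.

\subsection{Threat Model}

A \emph{designer} is a randomized rule that turns a sample $S$ of $n$ records into a mapping $W$. She publishes $W$ and keeps $S$. A new user then releases $\hB$ through $W$.

An \emph{attack} with \emph{budget} $m$ is any measurable function $f$ that takes the release, the full table $W$ and an independent sample $S'$ of $m$ records, and returns a distribution on $\cA$. Following \cite{CF,source}, we measure it by its gain in log-loss:
\[
G_f(p,W)=H(p_A)+\E\big[\log f(A\mid \hB,W,S')\big].
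\]
Attacks may be randomized, since averaging the output over the internal randomness only increases the gain. A release of another user can be simulated from one record, so it counts as one unit of budget.

Let $J(p,W)=I(A;\hB)$. Every attack has $G_f\le J\le\log|\cA|$. The \emph{informed} attack receives $S'=p$ and returns the true posterior, so its gain is $J(p,W)$. We give it budget $m=\infty$.

\subsection{Privacy-Accuracy Framework}

Fix any distortion $d:\cB\times\hat\cB\to[0,1]$ and let $d(p,W)=\E[d(B,\hB)]$. The optimal distortion at leakage $\eps\ge0$ for a known prior $q$ is the value of the convex program
\begin{equation}\label{eq:program}
\Delta_\eps(q)=\min\{d(q,W): J(q,W)\le\eps\}.
\end{equation}
We fix a minimizer $W_q$ for each $q$. The minimum is over all mappings, so it is at most the optimum over the blind mappings used in \cite{source}. The \emph{excess distortion} of a designer at $p$ is $\E[d(p,W)]-\Delta_\eps(p)$.

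\subsection{Practical Challenges}

\textbf{Mismatched prior}: When $n\ll k$, no estimator is close to every prior in total variation. Continuity bounds for \eqref{eq:program} then give nothing. Moreover, the published mapping carries information about $S$, which the adversary can combine with $S'$.

\textbf{Large Data}: If $B$ is uniform on $\{\pm1\}^N$, a mapping with $M$ output symbols has normalized Hamming distortion at least $\frac12-\sqrt{\log M/(2N)}$, by the maximal inequality for sub-Gaussian variables. This holds even when $A$ is independent of $B$ and $\Delta_0(p)=0$. Quantization to a subexponential number of centers thus cannot approach the optimum.

\section{Privacy in the face of a learning adversary}\label{sec:upper}

We keep the program \eqref{eq:program} and change how its input is estimated. Define
\[
\delta(m)=\min\Big\{1,\frac{2m}{n}\Big\}\log\Big(1+\frac{2k}{n}\Big),
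\]
so that $\min\{1,\delta(m)\}$ equals \eqref{eq:rate} up to absolute constant factors.

\begin{theorem}\label{thm:upper}
Let $f_1,f_2,\dots$ be a finite or countable list of attacks with budgets $m_i\in\{0,1,\dots,\infty\}$, and let $\ell_i\ge1$ satisfy $\sum_i e^{-\ell_i}\le\frac12$. For every $n\ge1$ and $\eps\ge0$ there is a randomized estimator $q$, computed from $n$ records, such that for every prior $p$ and every $i$,
\begin{align}
\E[d(p,W_q)]&\le\Delta_\eps(p)+5\sqrt{|\cA|/n},\label{eq:main-d}\\
\E[G_{f_i}(p,W_q)]&\le\eps+\delta(m_i)+\frac{2\ell_i}{n}+4h\sqrt{\frac{\ell_i}{n}}.\label{eq:main-g}
\end{align}
Here $h=0$ if $\eps=0$, and $h=\log(1+|\cA|)$ otherwise.
\end{theorem}

The list may consist of all attacks that can be written in a prefix-free programming language, with no limit on running time. By Kraft's inequality, $\ell_i$ can then be one plus the length of the program in bits. The same estimator serves all budgets at once.

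The proof uses two lemmas about a \emph{random} prior $p$. Let $Z_1,Z_2,\dots$ and $Z$ be records drawn from $p$. Let $T$ be independent of all other variables and uniform on $\{\lfloor n/2\rfloor,\dots,n\}$, a set of size $n'>n/2$. Put $U=(T,Z_1,\dots,Z_T)$. The first lemma says that after $U$, another $m$ records teach little about $Z$. Its telescoping argument is that of the pinning lemma \cite{Montanari,RT}.

\begin{lemma}\label{lem:saturation}
For any random prior and any budget $m\le\infty$,
\[
I(Z;S'\mid U)\le\delta(m),\qquad I(A;p\mid U)\le 2|\cA|/n.
\]
\end{lemma}

\begin{proof}
Write $Z^t=(Z_1,\dots,Z_t)$ and
\[
e_t=H(Z\mid Z^t)-H(Z\mid p)=\E\,\KL\big(p\,\|\,\E[p\mid Z^t]\big).
\]
This sequence is nonnegative and nonincreasing. The posterior mean minimizes the expected divergence, so $e_t$ is at most the risk of the add-one estimator $(N_z+1)/(t+k)$, where $N_z$ counts the occurrences of $z$ in $Z^t$. For a binomial count, $\E[1/(N_z+1)\mid p]\le1/((t+1)p(z))$. Jensen's inequality gives the classical bound
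\[
e_t\le\log\E\sum_z\frac{p(z)^2(t+k)}{N_z+1}\le\log\frac{t+k}{t+1}.
\]
This is at most $\log(1+2k/n)$ when $t\ge\lfloor n/2\rfloor$, which settles $m=\infty$.

For finite $m$ we have $I(Z;S'\mid Z^t)=e_t-e_{t+m}$. The sum over the $n'$ values of $T$ telescopes to at most $\min\{m,n'\}\,e_{\lfloor n/2\rfloor}$. Dividing by $n'$ proves the first claim. The add-one estimator on $\cA$ gives $I(A;p\mid U)\le\log(1+2|\cA|/n)$ in the same way.
\end{proof}

The second lemma says that $\Delta_\eps$ is nearly convex. This is where the mapping needs to read $A$.

\begin{lemma}\label{lem:transfer}
For a random prior $p$ with mean $\bar p$, and any fixed prior $q$,
\[
\Delta_\eps(q)\le\E\,\Delta_\eps(p)+\TV(\bar p,q)+2\,\E\,\TV(p_A,q_A).
\]
In particular, $\Delta_\eps$ is $3$-Lipschitz in total variation.
\end{lemma}

\begin{proof}
Suppose first that $p$ takes finitely many values, and put $\eta=\E\,\TV(p_A,q_A)$. For each value of $p$, let $P$ be the law of $(A,B,\hB)$ under $p$ and $W_p$. Define
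\begin{align*}
P'(a,b,\hb)={}&\min\{p_A(a),q_A(a)\}\,P(b,\hb\mid a)\\
&+(q_A(a)-p_A(a))_+\,P(b,\hb).
\end{align*}
Then $P'_A=q_A$ and $\TV(P,P')\le\TV(p_A,q_A)$. By convexity of $\KL$, the leakage under $P'$ is at most
\[
\sum_a q_A(a)\KL(P'_{\hB|a}\|P_{\hB})\le\sum_a p_A(a)\KL(P_{\hB|a}\|P_{\hB})\le\eps.
\]
Mutual information is convex in the channel for a fixed input law, so the average $\E P'$ also has leakage at most $\eps$. Its distortion is at most $\E\,\Delta_\eps(p)+\eta$. Its $(A,B)$-marginal $q'$ satisfies $q'_A=q_A$ and $\TV(q',q)\le\eta+\TV(\bar p,q)$.

Draw $(A,B,\hB)$ from $\E P'$, and replace $B$ using a maximal coupling of $q'(\cdot\mid A)$ with $q(\cdot\mid A)$. This leaves $(A,\hB)$ unchanged and alters $B$ with probability $\TV(q',q)$. The new record has law $q$, and the conditional law of $\hB$ given this record is a feasible mapping with the claimed distortion.

Taking $p$ deterministic gives the Lipschitz bound. The case of a general random prior follows by discretization.
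\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
We proceed in four steps.

\emph{Step 1: reduction to a random prior.}
Discard every $i$ for which the right side of \eqref{eq:main-g} is at least $\log|\cA|$. Finitely many indices remain. Put $s_i=\sqrt{\ell_i/n}$, and note that $s_i\le1$ for the remaining indices if $\eps>0$.

We add an index $0$ for the distortion, with $\ell_0=1$, so that $\sum_{i\ge0}e^{-\ell_i}\le1$. Define
\begin{gather*}
X_0=d(p,W_q)-\Delta_\eps(p),\\
\alpha_0=2\sqrt{|\cA|/n}+2/\sqrt n,\qquad \beta_0=\sqrt n,
\end{gather*}
and for $i\ge1$,
\begin{gather*}
X_i=G_{f_i}(p,W_q),\\
\alpha_i=\eps+\delta(m_i)+2hs_i,\qquad \beta_i=1+h/s_i.
\end{gather*}
Both \eqref{eq:main-d} and \eqref{eq:main-g} follow from $\E_p X_i\le\alpha_i+2\beta_i\ell_i/n$, where $\E_p$ is the expectation at the fixed prior $p$. Let
\[
\Phi(p,i)=\frac{\E_p X_i-\alpha_i}{\beta_i}-\frac{\ell_i}{n'}.
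\]
Since $\ell_i\ge1$, it suffices to find an estimator for which $\sup\Phi$ is at most the positive number $2/n-1/n'$. We can therefore afford arbitrarily small errors.

Replace each finite-budget attack $f_i$ by $(1-\zeta)f_i+\zeta/|\cA|$ for a small $\zeta>0$. This lowers its gain by at most $-\log(1-\zeta)$ and makes its log-loss bounded. Each $X_i$ is now bounded, and is uniformly continuous in $p$, uniformly over mappings. For $X_0$ this uses Lemma~\ref{lem:transfer}, and for the informed attack it uses the continuity of $J$ on a compact set. Also $\TV(p^n,\tilde p^n)\le n\TV(p,\tilde p)$. Hence the functions $\Phi(\cdot,i)$ are uniformly equicontinuous over all estimators, and we may restrict $p$ to a finite net.

Estimators can be mixed, so the vectors $(\Phi(p,i))_{p,i}$ form a bounded convex set in a finite-dimensional space. By the minimax theorem, it suffices to prove the following claim: for every random pair $(p,V)$ of a prior and an index, taking finitely many values, some estimator has $\E\,\Phi(p,V)\le0$.

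\emph{Step 2: the estimator.}
We take $q=\E[p\mid U]$, defined arbitrarily at values of $U$ of probability zero. For each $i$ with $\pi_i=\PP(V=i)>0$, let
\[
q^i=\E[p\mid U,V=i],\qquad D_i=\E[\KL(q^i\|q)\mid V=i].
\]
By the chain rule, and since $P_{Z^{n+1}}\ge\pi_iP_{Z^{n+1}|V=i}$,
\[
n'D_i\le\KL(P_{Z^{n+1}|V=i}\,\|\,P_{Z^{n+1}})\le\log(1/\pi_i).
\]
Gibbs' inequality gives $\sum_i\pi_iD_i\le\sum_i\pi_i\ell_i/n'$. The claim thus follows once we show
\begin{equation}\label{eq:goal}
\E[X_i\mid V=i]\le\alpha_i+\beta_iD_i.
\end{equation}
In the next two steps we condition on $V=i$ throughout, and apply Lemma~\ref{lem:saturation} to the conditional law of $p$.

\emph{Step 3: distortion.}
Let $i=0$. Given $U$, the mean of $d(p,W_q)$ is
\[
d(q^0,W_q)\le\Delta_\eps(q)+\TV(q^0,q).
\]
Apply Lemma~\ref{lem:transfer} to the law of $p$ given $U$, whose mean is $q^0$. Together with $\TV(p_A,q_A)\le\TV(p_A,q^0_A)+\TV(q^0,q)$, this gives
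\begin{align*}
\E X_0&\le2\,\E\,\TV(p_A,q^0_A)+4\,\E\,\TV(q^0,q)\\
&\le2\sqrt{|\cA|/n}+4\sqrt{D_0/2}.
\end{align*}
The second line uses Pinsker's inequality and Lemma~\ref{lem:saturation}. Since $4\sqrt{D_0/2}\le2/\sqrt n+\sqrt nD_0$, we obtain \eqref{eq:goal}.

\emph{Step 4: leakage.}
Let $i\ge1$. Let $Q$ be the law of $(A,\hB)$ under $q$ and $W_q$, and let $\iota(a,\hb)=\log\big(Q(a\mid\hb)/q_A(a)\big)$. Almost surely $p\ll q$, so we can split the gain as
\begin{align*}
\E X_i={}&\E\log\frac{f_i(A\mid\hB,W_q,S')}{Q(A\mid\hB)}+\E\,\iota(A,\hB)\\
&-\E\,\KL(p_A\|q_A).
\end{align*}
We drop the last term, which is nonpositive.

For the first term, let $r=\E[p\mid U,S',V=i]$. Given $(U,S')$, the pair $(A,\hB)$ has the law $P$ induced by $r$ and $W_q$. The best possible belief is $P(\cdot\mid\hB)$, so the conditional mean of this term is at most $\KL(P\|Q)\le\KL(r\|q)$. Since $r$ has mean $q^i$ given $U$,
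\[
\E\,\KL(r\|q)=I(Z;S'\mid U,V=i)+D_i\le\delta(m_i)+D_i.
\]

If $\eps=0$, then $\iota=0$ and \eqref{eq:goal} is proved. Let $\eps>0$. We have $\E_Q\iota\le\eps$ and $\E_Qe^{-\iota}\le1$, while
\[
\E_Qe^{\iota}=\sum_{a,\hb}Q(\hb\mid a)\,Q(a\mid\hb)\le|\cA|.
\]
As $h\ge1$, Jensen's inequality gives $\E_Qe^{|\iota|/h}\le(1+|\cA|)^{1/h}=e$. For $s\in[0,1]$ we have $e^{sx}\le1+sx+s^2(e^{|x|}-1)$. Therefore
\[
\log\E_Qe^{s_i\iota/h}\le s_i\eps/h+2s_i^2.
\]
Given $U$ alone, $(A,\hB)$ has the law induced by $q^i$ and $W_q$, whose divergence from $Q$ is at most $\KL(q^i\|q)$. Applying \eqref{eq:dv} to $s_i\iota/h$ yields
\[
\E\,\iota(A,\hB)\le\eps+2hs_i+(h/s_i)D_i.
\]
Adding the two terms proves \eqref{eq:goal}, and with it the theorem. \hfill$\square$

\medskip

If the designer and the adversary share a belief about the population, no list of attacks is needed. The guarantee is then a bound on mutual information, with no excess distortion on average.

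\begin{proposition}\label{prop:bayes}
Let $p$ be a random prior with a fixed marginal $p_A$, and let $q=\E[p\mid U]$. Then the mapping $W_q$ satisfies
\[
\E\,d(p,W_q)\le\E\,\Delta_\eps(p),\qquad I(A;\hB,U,S')\le\eps+\delta(m).
\]
\end{proposition}

\begin{proof}
Given $U$, the record has law $q$. So the mean distortion is $\Delta_\eps(q)$, which is at most $\E[\Delta_\eps(p)\mid U]$ by Lemma~\ref{lem:transfer}. For the leakage, apply the chain rule with $I(A;U)=0$, $I(A;\hB\mid U)\le\eps$ and $I(A;S'\mid\hB,U)\le I(Z;S'\mid U)\le\delta(m)$.
\end{proof}

\section{The price of a mismatched prior}\label{sec:lower}

We now show that $\delta(m)$ cannot be improved. In this section $\cA=\{\pm1\}$ and $\eps=0$. Take $\hat\cB=\cB$ and $d(b,\hb)=\one\{b\ne\hb\}$. Every prior with uniform $A$ has $\Delta_0(p)\le\frac12$: users with $A=1$ release $B$, and the others release a fresh draw from $p_{B|A=1}$. A designer with excess distortion at most $\frac12-\tau$ must therefore release the true symbol with probability at least $\tau$.

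\begin{theorem}\label{thm:lower}
For each $\tau\in(0,1]$ there is $c>0$ with the following property. Let $K=|\cB|\ge6/\tau$, and let $n,m\ge1$ be integers. There are a random prior $p$, with uniform $p_A$, and an attack $f$ with budget $m$, such that every designer with $\PP(\hB=B)\ge\tau$ has
\[
\E[G_f(p,W)]\ge c\min\{1,\delta(m)\}.
\]
The probability and the expectation include the choice of $p$.
\end{theorem}

The attack is fixed before the designer, and it does not see $S$. Since $I(A;\hB,W,S')\ge\E\,G_f$, Proposition~\ref{prop:bayes} is tight for all $n$ and $m$. The case $m=\infty$ follows from $\delta(n)=\delta(\infty)$. Theorem~\ref{thm:upper}, for a single attack and $\eps=0$, is tight whenever $n\le mk$, because then $\delta(m)\ge1/n$.

Our attacks compute a real score $g$ and return the belief $e^{a\theta g}/(2\cosh\theta g)$ for some $\theta>0$. For uniform $A$, the inequality $\log\cosh x\le x^2/2$ gives
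\begin{equation}\label{eq:score}
\E\,G_f\ge\theta\,\E[Ag]-\tfrac12\theta^2\,\E[g^2].
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Let $C_0\ge1$ be a large constant. This constant, and those in the $\Omega(\cdot)$ notation below, depend only on $\tau$.

\emph{Case 1: $K\ge C_0n$.}
We build a prior made of cells, where one record from a cell is enough to test whether a release in that cell is real. Set
\[
t=\big\lfloor\tfrac1{16}\log_2(K/n)\big\rfloor,\qquad R=2\lceil4n/(\tau t)\rceil.
\]
For large $C_0$ we have $2^{-t}\le\tau/16$ and $R\,2^{8t}\le(10n/\tau)\sqrt{K/n}\le K$. We may thus identify
\[
\cB_0=\{1,\dots,R\}\times\mathbb F_2^{4t}\times\mathbb F_2^{4t}
\]
with a subset of $\cB$. The first coordinate is the \emph{cell}.

Draw independent uniform symmetric $4t\times4t$ matrices $M_1,\dots,M_R$ over $\mathbb F_2$. A record is generated from uniform $j$ and $x$ as
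\[
A=(-1)^j,\qquad B=(j,x,M_jx).
\]
Call the symbols of this form \emph{valid}. They make up a fraction $2^{-4t}$ of $\cB_0$.

Let $u$ be uniform on $\cB_0$. Let $\nu$ be the output law of $W$ when $B\sim u$ and $A=(-1)^j$, where $j$ is the cell of $B$. Call $\hb$ \emph{light} if $\hb\in\cB_0$ and $\nu(\hb)\le2^{2t}/|\cB_0|$. Lightness depends only on $W$, and by counting,
\begin{equation}\label{eq:light}
u(\text{not light})\le2^{-2t},\qquad\nu(\text{light and valid})\le2^{-2t}.
\end{equation}

Suppose the release $(j,x,y)$ is light and $S'$ contains a record in cell $j$. The attack takes the first such record $(j,x',y')$ and uses the score
\[
g=(-1)^{j}(-1)^{x'\cdot y+x\cdot y'}.
\]
In all other cases $g=0$. By symmetry of $M_j$, we have $x'\cdot y+x\cdot y'=x'\cdot(y+M_jx)$. Since $x'$ is uniform, the second factor has mean $1$ if the release is valid and $0$ otherwise. Each cell meets $S'$ with probability
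\[
\mu=1-(1-1/R)^m\ge\tfrac12\min\{1,m/R\}.
\]
Let $\mathcal F$ be the event that $\hB$ is light, valid, and in a different cell from $B$. Averaging over $S'$ gives $\E[g^2]\le\mu$ and
\begin{equation}\label{eq:corr}
\E[Ag]\ge\mu\big(\tau-\PP(B\text{ not light})-\PP(\mathcal F)\big).
\end{equation}

It remains to bound the two probabilities. Let $(j,x)$ now refer to the user's record. Let $\cE$ be the event that cell $j$ contains at most $t$ records of $S$, and that $x$ is outside the span of their $x$-parts. Then $\PP(\cE^c)\le n/(Rt)+2^{-3t}$.

On $\cE$, choose a basis $e_1,\dots,e_{4t}$ in which $e_1,\dots,e_r$ span those $x$-parts and $e_{r+1}=x$. The entries $e_\alpha\cdot M_je_\beta$ with $\alpha\le\beta$ are independent uniform bits, and $S$ reveals exactly those with $\alpha\le r$. So $M_jx$ is conditionally uniform on $2^{4t-r}\ge2^{3t}$ values.

Let $\mathcal H$ consist of $S$, $W$, $j$ and the matrices other than $M_j$, and let $u_j$ be uniform on cell $j$. We have shown that
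\[
\PP(B=b,\ \cE\mid\mathcal H)\le2^t\,u_j(b)\qquad\text{for all }b.
\]
Now $\mathcal H$ determines which symbols are light, and which symbols outside cell $j$ are valid. Averaging over $j$, which is independent of $W$ and the matrices, and using \eqref{eq:light}, we get
\begin{align*}
\PP(B\text{ not light},\ \cE)&\le2^t\,\E\,u(\text{not light})\le2^{-t},\\
\PP(\mathcal F\cap\cE)&\le2^t\,\E\,\nu(\text{light and valid})\le2^{-t}.
\end{align*}
Substituting in \eqref{eq:corr},
\[
\E[Ag]\ge\mu\big(\tau-2n/(Rt)-4\cdot2^{-t}\big)\ge\mu\tau/2.
\]
By \eqref{eq:score} with $\theta=\tau/2$, the gain is at least $\mu\tau^2/8$. Finally, $R\le8n/(\tau t)+2$ and $m\ge1$ give $\mu=\Omega(\min\{1,mt/n\})$. Since $k=2K$, we have $t=\Omega(\log(1+2k/n))$. This settles the first case.

\emph{Case 2: $K<C_0n$.}
Let $\rho=(\tau^2/36)\sqrt{K/(C_0n)}\le\frac14$. Draw $\xi$ uniformly from $\{\pm1\}^{\cB}$, let $\bar\xi$ be the average of its entries, and set
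\[
p_\xi(a,b)=\frac{1+a\rho(\xi_b-\bar\xi)}{2K}.
\]
The marginal of $A$ is uniform, and $\frac1{4K}\le p_\xi\le\frac3{4K}$. Define
\[
w(y\mid b)=\tfrac12\sum_aW(y\mid a,b),\qquad\nu(y)=\tfrac1K\sum_bw(y\mid b).
\]
Now call $y$ \emph{light} if $\nu(y)\le6/(\tau K)$. At most $\tau K/6$ symbols are not light. Put
\[
v_y=\one\{y\text{ light}\}\big(w(y\mid y)-\nu(y)\big)\in[-1,1].
\]
The hypothesis $\PP(\hB=B)\ge\tau$ implies $\frac1K\sum_y\E\,w(y\mid y)\ge2\tau/3$. Hence $\frac1K\sum_y\E v_y\ge\frac{2\tau}3-\frac\tau6-\frac1K\ge\frac\tau3$, and so
\begin{equation}\label{eq:v}
\tfrac1K\textstyle\sum_y\E v_y^2\ge\tau^2/9.
\end{equation}

Let $s_\xi(y)=\E[A\one\{\hB=y\}\mid\xi,W]$. Expanding,
\[
s_\xi(y)=s_0(y)+\frac\rho K\sum_b\xi_b\big(w(y\mid b)-\nu(y)\big),
\]
where $s_0$ depends only on $W$. Let $\xi'$ be $\xi$ with coordinate $y$ flipped. For every fixed $W$,
\begin{equation}\label{eq:flip}
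\one\{y\text{ light}\}\big(s_\xi(y)^2+s_{\xi'}(y)^2\big)\ge2\rho^2v_y^2/K^2.
\end{equation}
Moreover,
\[
\KL(p_\xi\|p_{\xi'})\le\sum_{a,b}\frac{(p_\xi-p_{\xi'})^2}{p_{\xi'}}\le\frac{8\rho^2}{K}.
\]
So the laws of $W$ under $\xi$ and $\xi'$ are within total variation $2\rho\sqrt{n/K}\le\tau^2/18$. Integrate \eqref{eq:flip} against the minimum of these two laws, average over $\xi$, and sum over $y$. With \eqref{eq:v}, this gives
\begin{align*}
\sigma:=\E\sum_{y\text{ light}}s_\xi(y)^2&\ge\frac{\rho^2}{K^2}\sum_y\Big(\E v_y^2-\frac{\tau^2}{18}\Big)\\
&\ge\frac{\rho^2\tau^2}{18K}=:\sigma_0.
\end{align*}
Note that $n\sigma_0$ is a positive constant.

The attack passes its $m$ records through $W$ and obtains pairs $(A'_i,\hB'_i)$. Its score is
\[
g=\one\{\hB\text{ light}\}\sum_{i=1}^mA'_i\,\one\{\hB'_i=\hB\}.
\]
Given $(\xi,W)$, each light symbol is released with probability at most $\lambda=9/(\tau K)$. Therefore $\E[Ag]=m\sigma$ and
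\[
\E[g^2]\le\lambda(m+m^2\sigma)\le\lambda m\sigma(m+1/\sigma_0).
\]
By \eqref{eq:score} with $1/\theta=\lambda(m+1/\sigma_0)$, the gain is at least
\[
\frac{m\sigma_0}{2\lambda(m+1/\sigma_0)}=\Omega\Big(\frac{m}{m+n}\cdot\frac Kn\Big)=\Omega(\delta(m)).
\]
This settles the second case. \hfill$\square$

\medskip

Case 1 also shows that the term $\ell_i/n$ in \eqref{eq:main-g} is needed. Take the least $t$ with $2^{-t}\le\tau/16$, so that $R=\Theta(n)$. In place of $S'$, write into the attack one fresh record from each cell of a uniformly random cyclic interval of $r\le R$ cells. The analysis is unchanged, with $\mu=r/R$. There are at most $R\,2^{8tr}$ such attacks, all with budget zero, so they can be listed with $\ell_i=O(r+\log n)$. Against any designer as in Theorem~\ref{thm:lower}, one of them gains $\Omega(r/n)$ on some prior. For $r\ge\log n$, this matches \eqref{eq:main-g}.

Finally, we show that no analogue of Theorem~\ref{thm:upper} holds for blind mappings, even if they compete only with each other.

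\begin{proposition}\label{prop:blind}
Let $K\ge\max\{64,24n\}$. There are a distortion and a random prior, with $|\cB|=2K$, such that blind mappings chosen with knowledge of $p$ achieve $J=0$ at mean distortion at most $5/16$. Yet a fixed attack with budget zero gains at least $1/512$ against every designer of blind mappings with mean distortion at most $3/8$.
\end{proposition}

\begin{proof}
Let $B=(Y,X)$ be uniform on $\{\pm1\}\times\{1,\dots,K\}$, let $\hat\cB=\{\pm1\}$, and let the distortion be $\one\{\hB\ne Y\}$. Draw independent signs $\xi_x$ with mean $\frac12$, and set $A=Y\xi_X$. Then $A$ is uniform and $\E[AY\mid\xi]=\bar\xi$.

Knowing $\xi$, flip $Y$ with probability $|\bar\xi|/(1+|\bar\xi|)$ whenever $\xi_X$ has the sign of $\bar\xi$. This makes the signs $A$ and $\hB$ uncorrelated, hence independent. The mean distortion is $\E|\bar\xi|/2\le\frac14+\frac1{2\sqrt K}\le\frac5{16}$.

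A designer with mean distortion at most $3/8$ has $\E[Y\hB]\ge\frac14$. If her mapping is blind and $X$ does not occur in $S$, then $\xi_X$ is independent of $Y\hB$. Thus
\[
\E[A\hB]=\E[\xi_XY\hB]\ge\tfrac12\E[Y\hB]-\tfrac{3n}{2K}\ge\tfrac1{16}.
\]
Apply \eqref{eq:score} with $g=\hB$ and $\theta=1/16$.
\end{proof}

\section{Privacy for Large Data}\label{sec:large}

We return to the setting of the survey in \cite{source}, with one private bit and a long binary profile. The hard instance of Theorem~\ref{thm:lower} can be embedded in it, so the ratio between the two sample sizes is of the order of the dimension.

\begin{theorem}\label{thm:hamming}
Let $\cA=\{\pm1\}$ and $\cB=\hat\cB=\{\pm1\}^N$, let $d$ be the normalized Hamming distance, and let $\eps=0$.
\begin{enumerate}
\item The designer of Theorem~\ref{thm:upper} has excess distortion at most $8/\sqrt n$ on every prior, and the expected gain of $f_i$ is at most $2(m_i(N+2)+\ell_i)/n$.
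\item There are absolute constants $c,N_0>0$ such that the following holds for $N\ge N_0$, $n\le e^{cN}$ and $m\ge1$. There is an attack with budget $m$ that, against every designer with excess distortion at most $1/10$ on all priors, has expected gain at least $c\min\{1,mN/n\}$ on some prior.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:upper} with $k=2^{N+1}$.

For the second part, write $\langle x,y\rangle=\frac1N\sum_ix_iy_i=1-2d(x,y)$. By Hoeffding's inequality and a union bound, there is a code of $K=\lfloor\exp(2^{-16}N)\rfloor$ words with $|\langle x,x'\rangle|\le1/128$ for all distinct codewords. Consider priors with uniform $A$ and with $B$ in the code. The mapping described at the start of Section~\ref{sec:lower} shows that $\Delta_0(p)\le\frac14+\frac1{512}$. The designer's distortion is therefore at most $3/8$. Hence $\E\langle B,\hB\rangle\ge\frac14$, and $\langle B,\hB\rangle\ge\frac18$ with probability at least $\frac18$.

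Suppose $L$ codewords have inner product at least $\frac18$ with some $\hb$. The Cauchy--Schwarz inequality, applied to their sum, gives $(L/8)^2\le L+L^2/128$. So $L\le128$. Decode $\hB$ to a uniform member of this list, or to a fixed codeword if the list is empty. The result equals $B$ with probability at least $\tau=2^{-10}$.

Composing the designer's mapping with this decoder gives a designer on the code, to which Theorem~\ref{thm:lower} applies. The adversary can form the composed mapping and decode the release himself. For $n\le\sqrt K$ we have $\log(1+4K/n)=\Omega(N)$, which gives the claim.
\end{proof}

For example, take $N=50$, $m=10^3$ and $n=10^6$. Then $\delta(m)<0.05$ nats and the excess distortion is below $0.01$, although the sample covers less than $10^{-9}$ of the alphabet.

The estimator of Theorem~\ref{thm:upper} comes from a minimax argument, and its guarantee is an average over $S$. Algorithm~\ref{alg:main} is an explicit alternative for a finite list of attacks. Its dependence on the accuracy is worse. In exchange, it handles any bounded cost, and its guarantee holds with high probability for the mapping that is actually published.

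Let $C(a,x)\in[0,1]$ be the adversary's cost for a decision $x$ from a finite set, for instance the classification error. Attacks now return decisions. The cost of the informed adversary is
\[
c^*(q,W)=\sum_{\hb}\min_x\sum_{a,b}q(a,b)\,W(\hb\mid a,b)\,C(a,x).
\]
We say that $W$ \emph{meets the target} $(\kappa,\Delta)$ under $q$ if $c^*(q,W)\ge\kappa$ and $d(q,W)\le\Delta$. As functions of the joint law of $(A,B,\hB)$, the cost $c^*$ is concave and continuous, and the distortion is linear. The priors under which the target can be met therefore form a compact convex set. Each round of the algorithm solves one convex program over this joint law.

\begin{algorithm}[t]
\caption{Privacy mapping by repeated attacks.}
\label{alg:main}
\begin{algorithmic}
\State {\bf Input:} target $(\kappa,\Delta)$, attacks $f_1,\dots,f_F$ with budget $m$, accuracy $\eta$, batch size $r$
\State $\cQ\gets$ all priors under which the target can be met
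\Loop
\State $q\gets$ the prior of maximum entropy in $\cQ$
\State $W\gets$ a mapping that meets the target under $q$
\State draw fresh samples $S'_1,\dots,S'_r$ of $m$ records each
\State $g_0(z)\gets\E[d(B,\hB)\mid Z=z]-\Delta$
\For{$i=1,\dots,F$}
\State $g_i(z)\gets\kappa-\frac1r\sum_j\E[C(A,f_i(\hB,W,S'_j))\mid z,S'_j]$
\EndFor
\State $\hat g_i\gets$ mean of $g_i$ on $r$ fresh records, for $0\le i\le F$
\State {\bf if} all $\hat g_i\le2\eta$ {\bf then} exit the loop
\State pick $i$ with $\hat g_i>2\eta$
\State $\cQ\gets\{q'\in\cQ:\E_{q'}[g_i]\ge\eta\}$
\EndLoop
\State {\bf Output:} mapping $W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose the target can be met under the true prior $p$. For $\eta,\omega\in(0,1)$, let
\[
t_{\max}=1+\Big\lfloor\frac{\log k}{2\eta^2}\Big\rfloor,\quad r=\Big\lceil\frac1{2\eta^2}\log\frac{4(F+1)t_{\max}}{\omega}\Big\rceil.
\]
With probability at least $1-\omega$, Algorithm~\ref{alg:main} stops within $t_{\max}$ rounds, having used at most $(m+1)\,r\,t_{\max}$ records, and returns a mapping $W$ with $d(p,W)\le\Delta+3\eta$ against which every $f_i$ has expected cost at least $\kappa-4\eta$.
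\end{theorem}

\begin{proof}
Each $g_i$ takes values in an interval of length one. By Hoeffding's inequality and a union bound, the following two statements hold in all of the first $t_{\max}$ rounds, with probability at least $1-\omega$. First, $|\hat g_i-\E_p[g_i]|\le\eta$ for all $i$. Second, for $i\ge1$, the number $\kappa-\E_p[g_i]$ is within $\eta$ of the expected cost of $f_i$ against $W$, since it is an average over the independent samples $S'_j$. We work on this event. The guarantees on the output then follow from the exit condition.

It remains to count the rounds. If $\hat g_i>2\eta$, then $\E_p[g_i]\ge\eta$, so $p$ is never removed from $\cQ$. On the other hand, $\E_q[g_i]\le0$ for all $i$. Indeed, $W$ meets the target under $q$, and for fixed $S'_j$ an attack is just a decision rule. The next iterate $q'$ thus satisfies $\TV(q',q)\ge\eta$.

The maximum-entropy point $q$ of a compact convex set satisfies $H(q)-H(q')\ge\KL(q'\|q)$ for every $q'$ in that set. This is the Pythagorean inequality \cite[Thm~11.6.1]{Cover} for the projection of the uniform distribution. By Pinsker's inequality, each round that does not exit lowers the entropy by at least $2\eta^2$. The entropy lies in $[0,\log k]$, so there are at most $t_{\max}-1$ such rounds.
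\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Privacy}

The framework is due to Calmon and Fawaz \cite{CF}, who already allow the mapping to read the private data. Wang, Basciftci and Ishwar \cite{WBI} compare such mappings with blind ones when the prior is known. Theorem~\ref{thm:upper} and Proposition~\ref{prop:blind} show that, when the prior is unknown, the two kinds also differ exponentially in sample complexity.

The closest earlier results are the mismatch bounds of Salamatian et al.\ \cite{source} and of Diaz et al.\ \cite{Diaz}, and the designs of Grosse et al.\ \cite{Grosse} for pointwise maximal leakage. They control the leakage to an informed adversary through the $\mathcal L_1$ error of the empirical distribution, which is small in the worst case only when the sample is larger than the alphabet. Gitiaux and Rangwala \cite{GR} obtain finite-sample certificates on large domains by limiting the $\chi^2$-information in the release. Our guarantee for $n\ll k$ concerns a weaker adversary than these works do, and Theorem~\ref{thm:lower} shows that this is unavoidable near the optimal distortion.

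Limited adversaries have been studied in other forms. Duan et al.\ \cite{Duan} give the adversary a biased prior, while the designer knows the true one. Huang et al.\ \cite{GAP} train a mapping against a parametric adversary. Diaz et al.\ \cite{Audit} compare a neural network trained on finitely many samples with the informed adversary. We are not aware of an earlier result that determines the designer's sample size in terms of the adversary's.

\subsection{Learning and Indistinguishability}

It is well known that a model can pass a limited family of tests while being far from the truth \cite{TTV,OI}; see \cite{Bun} for a recent treatment in distribution testing. Our attacks are not fixed tests, since they depend on both the published mapping and a fresh sample. Naor and Rothblum \cite{NR} learn to imitate a source from a number of observations that grows with the entropy of its secret. Here the secret is the whole prior, and that number can be of order $k$.

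Several of our tools are borrowed. Step~1 of Theorem~\ref{thm:upper} follows Sandroni's use of the minimax theorem for forecast tests \cite{Sandroni}, and Step~2 uses the redundancy bound for mixtures from universal coding \cite{Cover}. Lemma~\ref{lem:saturation} combines pinning \cite{Montanari,RT} with the add-one estimator, and for $m=\infty$ it is the classical rate of estimation in relative entropy. The symmetric matrices in Theorem~\ref{thm:lower} come from Blom's key distribution scheme \cite{Blom}, and the parity test is Freivalds' \cite{Freivalds}. Case~2 uses Assouad's method \cite{Yu}, and the list size in Theorem~\ref{thm:hamming} is a Johnson bound. The entropy potential in Theorem~\ref{thm:alg} is that of totally corrective boosting \cite{WLR} and private multiplicative weights \cite{HR}.

\section{Conclusion}\label{sec:conclusion}

Protecting private data at nearly optimal distortion does not require learning the prior. Against an adversary who learns from $m$ records, order $m\log k$ records suffice for every prior and every bounded distortion, and \eqref{eq:rate} gives the exact order of the remaining leakage in the worst case. For $N$ binary features, this replaces a sample of size $2^N$ by one of size $mN$. These results concern sample size. The convex programs in Algorithm~\ref{alg:main} still have as many variables as the mapping has entries, and we leave open which priors and attacks admit designs that run in time polynomial in $N$.

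\end{document}
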